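# Equitable Rankings for Few Agents: A Triple-Exponential Algorithm That Is Optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MaxEq rule of Botan, de Haan, Slavkovik and Terzopoulou selects the judgments that minimise the gap between the best-off and the worst-off agent. We ask how many agents it takes to make this rule hard on the preference agenda, where judgments are rankings. For the Kemeny rule and the maximin rule, four agents suffice. We show that for MaxEq no fixed number does, unless P = NP. With $n$ agents and $k$ alternatives, an exact outcome can be computed in time $2^{2^{2^{O(n)}}}+(nk)^{O(1)}$. We also show that deciding whether perfect equity is attainable is NP-complete with at most $2\log\log k+13$ agents. Under the Exponential Time Hypothesis (ETH), the term $O(n)$ in our running time therefore cannot be replaced by $o(n)$.

## 1 Introduction

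Judgment aggregation studies how a group can reach one consistent position on logically connected issues. Botan et al. [4] brought two egalitarian ideals into this framework. The *maximin* ideal protects the agent furthest from the outcome and leads to the rule MaxHam. The *equity* ideal asks that all agents be about equally far from the outcome and leads to their rule MaxEq. They found the two rules computationally alike: outcome determination for both lies at the $\Theta_2^p$ level.

Their hardness proof for MaxEq uses an unbounded number of agents. Yet equity matters especially in small groups, whose members can compare how they fared. Suppose that five partners must order several hundred projects by priority, and none will accept conceding more pairwise comparisons than another. Can they find an order that treats them as equally as possible?

Existing results suggest that they cannot do so efficiently. On independent issues, small groups can be handled by integer programming, as for the closest string problem [11]. Transitivity changes this. Minimising the sum of the distances to four rankings (the Kemeny rule) is NP-hard [3, 8], and so is minimising the largest distance [3]. See Madarasi [14] for three rankings. The dispersion of the distances was proposed as a criterion for rank aggregation by Contucci et al. [6]. We know of no earlier polynomial-time algorithm for MaxEq on rankings, even for three agents.

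We prove that equity behaves differently from these other objectives. For $n$ agents who rank $k$ alternatives:

- In polynomial time, outcome determination for MaxEq reduces to the same problem on at most $2^{2^{O(n)}}$ of the alternatives. It is thus fixed-parameter tractable in $n$, with triple-exponential dependence.
- The problem is NP-hard with $O(\log\log k)$ agents. Up to the constant in the top exponent, the size of the reduced instance is therefore optimal unless P = NP, and the running time is optimal under ETH.

The closest algorithmic precedent is due to Gutin et al. [12], who show that ordering one digraph better than average is fixed-parameter tractable in the excess. That problem involves a single inequality, whereas equity involves several exact equations. Tight triple-exponential bounds are rare. Marx and Mitsou [15] obtained one for a problem on the third level of the Polynomial Hierarchy, while the existence of a perfectly equitable ranking is a question in NP.

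Section 2 fixes the model, Section 3 gives the algorithm, and Section 4 gives the lower bounds. Two technical lemmas are proved in the Appendix.

## 2 Basic Model

Let $V$ be a set of $k\ge2$ alternatives. The *preference agenda* has one issue for each pair of alternatives, and its admissible judgments are the rankings (linear orders) of $V$. The Hamming distance $H$ counts the pairs on which two rankings disagree, so it is the Kendall tau distance. For a profile $\mathbf J=(J_1,\dots,J_n)$ with $n\ge 2$, the *inequity* of a ranking $\sigma$ is
$$I(\sigma)=\max_{i,j}|H(J_i,\sigma)-H(J_j,\sigma)|.$$
The rule MaxEq returns the rankings of least inequity, and *outcome determination* is the task of producing one. A ranking is *perfectly equitable* if its inequity is $0$. Logarithms are binary, and $\|\cdot\|$ is the maximum norm.

Let $A^i_{ab}$ be $1$ if $J_i$ puts $a$ ahead of $b$, and $-1$ if it puts $b$ ahead of $a$. Define $D_{ab}\in\{-1,0,1\}^n$ by $(D_{ab})_i=(A^i_{ab}-A^1_{ab})/2$, with $D_{aa}=0$. This function is *antisymmetric*: $D_{ba}=-D_{ab}$.

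For any antisymmetric function $D$, write $D(X,Y)=\sum_{a\in X,b\in Y}D_{ab}$. The *value* of a ranking $\sigma$ of a subset of $V$ is
$$v(\sigma)=\sum_{a\text{ ahead of }b\text{ in }\sigma}D_{ab}.$$
For the function defined by the profile, $v(\sigma)_i=H(J_1,\sigma)-H(J_i,\sigma)$, where the profile is restricted to the alternatives of $\sigma$. So the value determines the inequity, and
$$\|v(\sigma)\|\le I(\sigma)\le2\|v(\sigma)\|.\tag{1}$$

Some restriction on the agenda is needed for tractability, even with two agents.

**Example 1.** Take the issues $p$ and $p\vee(q\wedge\psi)$, where $p$ and $q$ do not occur in $\psi$. The profile $(00,11)$ admits a perfectly equitable judgment exactly when $\psi$ is satisfiable.

## 3 Computing Equitable Outcomes

**Theorem 1.** *There is a constant $c$ such that, on the preference agenda, both of the following can be done in time polynomial in $n$ and $k$.*

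1. *Find a set $V^*\subseteq V$ of at most $2^{2^{cn}}$ alternatives such that restricting the profile to $V^*$ preserves the least inequity.*
2. *Convert any MaxEq outcome of the restricted profile into a MaxEq outcome of the full profile.*

Trying all rankings of $V^*$ gives the algorithm.

**Corollary 1.** *On the preference agenda, a MaxEq outcome can be computed in time $2^{2^{2^{O(n)}}}+(nk)^{O(1)}$.*

The idea is as follows. Swapping adjacent alternatives $a,b$ changes the value by $-2D_{ab}$. If a vector equals $D_{ab}$ for many disjoint pairs, we can keep those pairs adjacent and use them to repair errors. We will show that it then suffices to attain a target of small norm modulo a lattice. Modulo that lattice, most alternatives are interchangeable, and some can be deleted.

### 3.1 Approximate Equity

We first need a way to make the errors small.

**Lemma 1.** *There is an integer constant $c_0$ with the following property. Given an antisymmetric function on at most $k$ items with rational values in $[-1,1]^d$, one can find in polynomial time a ranking $\sigma$ with*
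$$\|v(\sigma)\|\le\beta(d,k):=c_0\,d^{11}\lceil\log k\rceil^5.$$

The proof is in Appendix A.2. The polynomial dependence on $d$ matters, because we will apply the lemma with $d$ far larger than $n$.

### 3.2 Abundant Types

A *type* is a nonzero vector $u\in\{-1,0,1\}^n$. An ordered pair $(a,b)$ has type $u$ if $D_{ab}=u$. For each type $u$, choose an inclusion-maximal family $P_u$ of disjoint pairs of that type, and let $\mu(u)=|P_u|$. Every pair of type $u$ meets a member of $P_u$.

Scan all types in order of nonincreasing $\mu$, keeping each one that is linearly independent of those kept before. Index the resulting basis $u_1,\dots,u_n$ of $\mathbb R^n$ so that $\mu(u_1)\le\dots\le\mu(u_n)$. Let $\Delta=|\det(u_1,\dots,u_n)|\le n!$, and define linear forms $y_i$ by $\Delta x=\sum_i y_i(x)u_i$.

By Cramer's rule, the forms $y_i$ are integral on $\mathbb Z^n$, and $|y_i(x)|\le n!\,\|x\|$. By the greedy choice, every type $u$ satisfies
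$$y_i(u)\ne0\ \Longrightarrow\ \mu(u)\le\mu(u_i).\tag{2}$$

Let $C\ge2$ be an integer constant, to be fixed by Lemma 2, and put
$$t_0=2^{n^3}\lceil\log k\rceil,\qquad t_{j+1}=t_j^{\,C}.$$
Let $r\in\{0,\dots,n\}$ be largest such that $\mu(u_i)\le t_i$ for all $1\le i\le r$, and write $t=t_r$.

Call a type $u$ *abundant* if $\mu(u)>t^C$, and let $\Lambda$ be the lattice generated by the abundant types. The types $u_{r+1},\dots,u_n$ are abundant. By (2), every abundant type lies in their linear span $E$.

For each abundant $u$, keep only $t^C$ of the pairs in $P_u$. Let $W$ be the set of alternatives that now appear in some $P_u$. Then $|W|\le w:=2\cdot3^nt_{n+1}$, and
$$D_{ab}\in\Lambda\quad\text{for all }a,b\notin W.\tag{3}$$

We use this construction only when
$$k\ge(w+1)^{n+1}.\tag{4}$$
The logarithm of the right-hand side is at most $2^{O(n)}(1+\log\log k)$. Hence, once $C$ is fixed, there is a constant $c$ such that (4) holds whenever $k>2^{2^{cn}}$.

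**Lemma 2.** *For a sufficiently large constant $C$, the following holds under (4). Let $W\subseteq V'\subseteq V$, and let $\tau\in\mathbb Z^n$ satisfy $\|\tau\|\le2\beta(n,k)$. Suppose we are given a ranking $\sigma$ of $V'$ with $v(\sigma)\equiv\tau\pmod{2\Lambda}$.*

*(a) A ranking of $V'$ with value exactly $\tau$ can be found in polynomial time.*

*(b) If $X\subseteq V'\setminus W$ and $|X|\ge t^C$, then some ranking of $V'$ with value congruent to $\tau$ modulo $2\Lambda$ has members of $X$ in its first $2n+1$ and its last $2n+1$ positions.*

The proof is in Appendix A.3.

### 3.3 Deleting Alternatives

*Proof of Theorem 1.* Suppose that $k>2^{2^{cn}}$, so that (4) holds. We find a nonempty set $Y$ whose deletion preserves the least inequity, and we show how to convert outcomes back. Repeating this at most $k$ times, with the construction redone each time, proves the theorem.

Call $b,b'\notin W$ *twins* if $D_{ab}=D_{ab'}$ for all $a\in W$. The vectors $D_{ab}$ with $a\in W$ are determined by the positions of $b$ relative to $W$ in the $n$ rankings. So there are at most $(w+1)^n$ twin classes. By (4), one of them, $X$, has at least $t^C$ members.

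By (3), the orientation of a pair outside $W$ does not affect the value modulo $2\Lambda$. Consequently, permuting twins in a ranking preserves its value modulo $2\Lambda$.

*Choosing $Y$.* Take $2n+1$ disjoint pairs in $X$ and give each a variable over $\mathbb F_2$. For $b\notin W$, let $x_b$ be the variable of the pair containing $b$, or $0$ if there is none. Consider the equation
$$\sum_{\{b,b'\}\subseteq V\setminus W}(x_b+x_{b'}+x_bx_{b'})\,D_{bb'}=0\qquad\text{in }\Lambda/2\Lambda.$$
It amounts to at most $n$ equations of degree at most two in $2n+1$ variables, without constant terms. By Chevalley's theorem it has a nonzero solution. Exhaustive search finds one in polynomial time, since $2^{2n+1}\le k$.

Let $Y=\{b:x_b=1\}$. This set is nonempty and has even size at most $4n+2$. The coefficient of $D_{bb'}$ above is $1$ exactly when $\{b,b'\}$ meets $Y$.

Suppose a ranking of $V$ puts half of $Y$ ahead of all of $W$ and the other half behind. The contributions of the pairs between $Y$ and $W$ then cancel. The other pairs meeting $Y$ contribute an element of $2\Lambda$. So deleting $Y$ from such a ranking preserves its value modulo $2\Lambda$.

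*Comparing the instances.* Let $\|\tau\|\le2\beta(n,k)$. Given a ranking of $V\setminus Y$ with value $\tau$, add half of $Y$ at each end. Lemma 2(a) turns the result into a ranking of $V$ with value $\tau$, in polynomial time.

Conversely, suppose that a ranking of $V$ has value $\tau$. Apply Lemma 2(b) to $X$. Permute twins so that half of $Y$ lies in the first $2n+1$ positions and half in the last $2n+1$. Delete $Y$ and apply Lemma 2(a) with $V'=V\setminus Y$. This gives a ranking of $V\setminus Y$ with value $\tau$.

The two instances thus attain the same values of norm at most $2\beta(n,k)$. By Lemma 1 and (1), every MaxEq outcome of either instance has such a value. So the least inequities agree, and the first conversion maps outcomes to outcomes. ∎

## 4 Hardness with Few Agents

The thresholds $t_j$ grow doubly exponentially. The next proof shows why: by exploiting transitivity, two further agents can square the number of comparisons that perfect equity dictates.

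**Theorem 2.** *Deciding whether a profile of rankings admits a perfectly equitable ranking is NP-complete, even when $n\le2\log\log k+13$.*

*Proof.* Membership in NP is clear. We reduce from the following NP-complete problem [3]. Given rankings $\pi_1,\dots,\pi_4$ of a set $A$ and an integer $0\le b\le m:=\binom{|A|}2$, is there a ranking within distance $b$ of all four?

We use a reference agent $J_0$, whose ranking is divided into consecutive *segments*. Every other agent differs from $J_0$ only inside segments, and only as specified below. Given a ranking $\sigma$, give a pair the sign $+1$ if $\sigma$ agrees with $J_0$ on it, and $-1$ otherwise. Then $H(J,\sigma)-H(J_0,\sigma)$ is the sum of the signs of the pairs on which $J$ differs from $J_0$.

**(i) Amplification.** Let $p_0=1$ and $p_j=p_{j-1}(2p_{j-1}+1)$. Let $\ell$ be least with $p_\ell\ge m$. Create a segment $S_0$ of two alternatives and, for $1\le j\le\ell$, a segment $S_j$ of $2p_{j-1}+1$ alternatives. Thus $S_j$ contains $p_j$ pairs.

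For each $1\le j\le\ell$, add two agents who both reverse $S_{j-1}$. In $S_j$, the first swaps positions $(1,2),(3,4),\dots$, and the second swaps positions $(2,3),(4,5),\dots$. Each makes $p_{j-1}$ swaps.

**Claim 1.** *These agents and $J_0$ are equidistant from $\sigma$ if and only if all pairs within each $S_j$ have the same sign, and this sign alternates with $j$.*

The segment $S_0$ has only one pair. Suppose that all pairs of $S_{j-1}$ have sign $\varepsilon$. The two agents of step $j$ are as far from $\sigma$ as $J_0$ is exactly when all their swapped pairs have sign $-\varepsilon$. These are all the consecutive pairs of $S_j$. By transitivity, this is equivalent to all pairs of $S_j$ having sign $-\varepsilon$. The claim follows by induction.

**(ii) Encoding the instance.** Add $A$ as a segment, ordered by an arbitrary ranking $\pi_0$. For $i=1,\dots,4$, add a segment $X_i$ made of $b$ disjoint adjacent pairs. Also add a segment $Y_i$ made of $g_i=H(\pi_0,\overline{\pi_i})+b$ such pairs, where $\overline{\pi_i}$ is the reverse of $\pi_i$. For each $i$, add two agents:

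- $J_i$ orders $A$ by $\pi_i$, swaps the pairs of $Y_i$, and orders $S_\ell$ at distance exactly $m-b$ from $J_0$. This is possible because $p_\ell\ge m$.
- $J_i'$ orders $A$ by $\overline{\pi_i}$ and swaps the pairs of both $X_i$ and $Y_i$.

Let $h_i=H(\pi_i,\sigma|_A)$, and let $x_i$ count the designated pairs of $X_i$ with sign $-1$. If $\sigma$ agrees with $J_0$ on $S_\ell$, then
$$H(J_i,\sigma)-H(J'_i,\sigma)=(2h_i-m)+(2x_i-b)+(m-b)=2(h_i+x_i-b).\tag{5}$$

**(iii) Correctness.** Let $\sigma$ be perfectly equitable. Its reverse is perfectly equitable too, so by Claim 1 we may assume that $\sigma$ agrees with $J_0$ on $S_\ell$. Then (5) gives $h_i\le b$ for all $i$.

Conversely, order $A$ so that $h_i\le b$ for all $i$. Order the segments $S_j$ with alternating signs, ending with $+1$ on $S_\ell$, and choose $x_i=b-h_i$. By (5), the agents $J_i$ and $J_i'$ are equidistant from the result. Outside $Y_i$, the agent $J_i'$ differs from $J_0$ on exactly $g_i$ pairs. Give the $g_i$ designated pairs of $Y_i$ the opposite signs to these. All agents are now at the same distance as $J_0$.

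The construction takes polynomial time and uses $n=2\ell+9$ agents. Since $2p_j\ge(2p_{j-1})^2$, we have $2p_j\ge2^{2^j}$. If $\ell\ge1$, then $2p_{\ell-1}<2m\le k^2$, and so $\ell<\log\log k+2$. ∎

ETH [13] implies that 3SAT on $N$ variables cannot be solved in time $2^{o(N)}$.

**Corollary 2.** *Consider the problem of deciding whether a perfectly equitable ranking exists.*

1. *Under ETH, it cannot be solved in time $2^{2^{2^{o(n)}}}(nk)^{O(1)}$. Neither can outcome determination for MaxEq.*
2. *Unless P = NP, no polynomial-time algorithm replaces every instance by an equivalent one with $n$ agents and $2^{2^{o(n)}}$ alternatives.*

*Proof.* Theorem 2 turns a 3SAT instance of size $N$ into a profile with $k=N^{O(1)}$ and $n=O(\log\log N)$. For such $n$ we have $2^{2^{o(n)}}=N^{o(1)}$. An algorithm as in part 1 would therefore solve 3SAT in time $2^{N^{o(1)}}$.

An algorithm as in part 2, followed by a reduction back to 3SAT, would shrink instances of size $N$ to size $N^{o(1)}$ in polynomial time. Iterating it would decide 3SAT in polynomial time (compare [7]). ∎

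Botan et al. also suggest a refinement of MaxEq that breaks ties by minimising the largest distance. Corollary 1 does not extend to it, by a standard symmetrisation argument (compare [3, 14]).

**Proposition 1.** *On the preference agenda, outcome determination for this refinement is NP-hard with four agents.*

*Proof.* Let $\pi_1,\dots,\pi_4$ have optimal Kemeny score $s$, which is NP-hard to compute [3, 8]. Take four copies of the alternatives, placed one after another in the same order by all agents. Agent $i$ orders copy $j$ by $\pi_{i+j}$, with indices taken modulo $4$.

Every ranking has total distance at least $4s$ to these agents. Using an optimal Kemeny ranking on each copy puts every agent at distance exactly $s$. So every outcome of the refinement is at distance $s$ from each agent. ∎

## 5 Conclusion

Counting agents separates the two egalitarian rules on the preference agenda. MaxHam is NP-hard for four agents, whereas MaxEq is solvable in polynomial time for every fixed number, with an exponent independent of that number. The triple-exponential dependence on the number of agents is unavoidable under ETH.

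Our constants are far too large for practical use, so direct algorithms for three or four agents would be valuable. It is also open whether other agendas, such as that of equivalence relations, show the same separation.

## A Appendix

### A.1 Additional Preliminaries

We use linear programming, integer linear algebra, and three known facts.

- **Chevalley's theorem [5].** Polynomials over a finite field without constant terms have a common nonzero root if their degrees sum to less than the number of variables.
- **Barycentric spanners [1].** From a finite family of vectors in $\mathbb Q^d$, one can select in polynomial time at most $d$ such that every member of the family is a linear combination of them with coefficients in $[-2,2]$. We call the selection a *spanner*.
- **The Steinitz lemma [10].** Vectors in the unit ball of a norm on $\mathbb R^r$ that sum to zero can be ordered so that all partial sums have norm at most $r$. For rational vectors in a box, such an order can be found in polynomial time.

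The rounding in Lemma 1 builds on the linear-algebra method of Beck and Fiala [2]. In Lemma 2, the use of the Steinitz lemma follows Eisenbrand and Weismantel [9]. Setting pairs aside for a final repair is an instance of the absorption method [16].

### A.2 Proof of Lemma 1

Put $h=\lceil\log k\rceil$, $L=128d^4h$, $f=dLh$ and $q=2df$.

We maintain an ordered partition of the items into possibly empty blocks. Some items, at most $f$ in total, are declared *floating*, and each floating item $a$ carries a number $\lambda_a\in[-1,1]$. Informally, $\lambda_a$ is its intended position within its block. Let $X_a$ be the set of non-floating items in the block of $a$. We track the estimate
$$e=\sum_{a\text{ in an earlier block than }b}D_{ab}+\sum_{a\text{ floating}}\lambda_aD(a,X_a).$$

Initially there is one block, no item floats, and $e=0$. We perform $h$ rounds of four stages. Each round changes $e$ by $O(df^2)$ in norm.

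**(i) Choose new floating items.** For non-floating $a$, let $r_a=D(a,X_a)$. Choose disjoint sets $R_1,\dots,R_L$ successively, where $R_j$ indexes a spanner of the vectors $r_a$ of the non-floating items not yet chosen. These sets may be empty.

Declare the at most $dL$ items of $R=\bigcup_jR_j$ floating, with $\lambda_a=0$. This changes $e$ by at most $f^2$. Write $X'_a$ for the updated sets and $r'_a=D(a,X'_a)$, so that $\|r'_a-r_a\|\le f$.

**(ii) Choose a split.** Pair up the non-floating items within each block, leaving at most one over per block. Give each pair and each leftover item a variable $x\in[-1,1]$. Set $\chi_b=x$ and $\chi_{b'}=-x$ for a pair $b,b'$, and $\chi_b=x$ for a leftover item $b$. Impose
$$\sum_b\chi_br'_b=0,\qquad\sum_{b\in X'_a}\chi_bD_{ab}=0\quad\text{for every floating }a.$$
These are at most $q$ homogeneous equations. A vertex of the resulting polytope has at most $q$ variables outside $\{-1,1\}$. We round those variables to obtain signs $\chi^*_b$. Any rounding satisfies $\sum_b|\chi_b^*-\chi_b|\le4q$.

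We choose the rounding so as to control $g=\sum_b(\chi^*_b-\chi_b)r_b$. Expand each $r_b$ in the spanner $R_L$, and let $\alpha$ be the resulting coefficient vector of $g$. Each variable acts on $\alpha$ through a vector of squared Euclidean length at most $16d$.

Rounding one variable randomly and without bias increases $\|\alpha\|_2^2$ by at most $16d$ in expectation. Taking the better of the two choices each time gives $\|\alpha\|_2^2\le16dq$, and hence $\|\alpha\|_1\le4d\sqrt q$.

**(iii) Compensate.** Each $R_j$ spans the vectors of $R_L$ with coefficients in $[-2,2]$. So $g$ has an expansion in each $R_j$ with coefficients of size at most $8d\sqrt q$. Averaging the $L$ expansions yields
$$g=\sum_{a\in R}\gamma_ar_a,\qquad|\gamma_a|\le8d\sqrt q/L=1.$$
Set $\lambda_a=-\gamma_a/2$ for $a\in R$. This adds $-g/2$ to $e$, up to an error of $f^2$.

**(iv) Split.** In each block, let $S$ and $T$ be the non-floating items with $\chi^*_b=1$ and $\chi^*_b=-1$, respectively. Put $S$ ahead of $T$. Antisymmetry gives
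$$D(S,T)=\sum_{b\in S}r'_b=-\sum_{b\in T}r'_b.$$
Summed over the blocks, these pairs add
$$\tfrac12\sum_b\chi^*_br'_b=\tfrac12\sum_b(\chi^*_b-\chi_b)r'_b$$
to $e$. This is $g/2$ up to an error of $2qf$, so it cancels the term from stage (iii).

Every floating item $a$ of the block satisfies $\|D(a,S)-D(a,T)\|\le4q$. If $\lambda_a\ge0$, assign $a$ to the block of $S$ with the new number $2\lambda_a-1$. Otherwise assign it to the block of $T$ with $2\lambda_a+1$. In both cases its contribution against non-floating items changes by
$$(1-|\lambda_a|)\bigl(D(a,T)-D(a,S)\bigr),$$
where $\lambda_a$ is the old number. These changes total at most $4qf$ in norm. Pairs of floating items add at most $f^2$. This completes the round.

Each round halves the number of non-floating items in a block, rounding up. After $h$ rounds, each block has at most one. Order each block arbitrarily. The value of the resulting ranking differs from $e$ by $O(f^2)$, so its norm is $O(hdf^2)=O(d^{11}h^5)$. ∎

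### A.3 Proof of Lemma 2

Call a quantity *small* if it is at most $t^{O(1)}$, with an absolute exponent that does not depend on $C$. Since $t\ge t_0$, every quantity of the form $2^{O(n^3)}(\log k)^{O(1)}$ is small. So is $\prod_{i=1}^rt_i\le t^2$. At the end we choose $C$ so that $t^C$ exceeds the finitely many small bounds used below.

Let $\Lambda'\subseteq\Lambda$ be the lattice generated by $u_{r+1},\dots,u_n$. By the definition of the forms $y_i$,
$$\Delta(E\cap\mathbb Z^n)\subseteq\Lambda'.\tag{6}$$
Write $y=(y_1,\dots,y_r)$. The kernel of $y$ is $E$.

**(i) Form groups.** Let $M\subseteq W$ consist of the alternatives in the families $P_u$ with $u\notin E$. By (2), $|M|\le2\cdot3^nt$. By maximality of these families, $D_{ab}\in E$ for all $a,b\notin M$.

Fix $b\notin M$ and $i\le r$. If $y_i(D_{ab})\ne0$, then the type $u=D_{ab}$ has $\mu(u)\le t_i$, and $a$ appears in $P_u$. At most $2\cdot3^nt_i$ alternatives $a$ qualify. So for every set $Z$ and every choice of signs,
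$$y\Bigl(\sum_{a\in Z}\pm D_{ab}\Bigr)\in Q:=\prod_{i=1}^r\bigl[-2\cdot3^nn!\,t_i,\ 2\cdot3^nn!\,t_i\bigr].\tag{7}$$
The number $N$ of integer points in $nQ$ is small. If $r=0$, then $N=1$.

For $b\in V'\setminus M$, let $\varphi_b$ be the contribution to $v(\sigma)$ of the pairs between $b$ and $M$. Since $y$ vanishes on $\Lambda$ and on the pairs outside $M$,
$$\sum_by(\varphi_b)=y(\tau)-y(v(\sigma|_M)).$$
The right-hand side has small norm. Append a small number of dummy vectors, each plus or minus a unit vector, to make the sum zero.

By the Steinitz lemma, the sequence can be ordered with all partial sums in $nQ$. Among any $N+1$ consecutive partial sums, two coincide. Repeatedly removing the stretch between two such sums partitions the sequence into zero-sum parts of size at most $N$.

Let $Z$ consist of $M$ and the alternatives whose part contains a dummy. Then $|Z|$ is small. The rest of $V'$ is partitioned into *groups* $G$ with $|G|\le N$ and $\sum_{b\in G}\varphi_b\in E$.

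We now fix five more small numbers:
$$\gamma=(2\Delta)^n,\qquad\kappa=N\gamma,\qquad\beta^*=\beta(n+\kappa,k+1),$$
$$\rho=\beta^*+4n+2,\qquad\theta=\gamma(\kappa+1)N+2\rho\kappa+2\cdot3^n\Delta.$$

**(ii) Remove scarce types.** For each type that occurs within $V'\setminus Z$, take a maximal family of disjoint pairs of that type in $V'\setminus Z$. If one family has fewer than $\theta$ pairs, add all groups meeting it to $Z$, and repeat.

Each repetition eliminates a type permanently and adds at most $2\theta N$ alternatives. So $|Z|$ remains small.

Let $U_0$ be the set of types that still occur within $V'\setminus Z$, and let $\Lambda_0$ be the lattice they generate. The set $U_0$ is closed under negation, and each of its types has at least $\theta$ disjoint pairs in $V'\setminus Z$. Abundant types survive because $t^C>|Z|$. Hence
$$\Lambda'\subseteq\Lambda\subseteq\Lambda_0\subseteq E\cap\mathbb Z^n.$$
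By (6), the quotient $\Gamma=(E\cap\mathbb Z^n)/2\Lambda_0$ has at most $\gamma$ elements.

**(iii) Find a normal form.** Define the *class* of $b\in V'\setminus Z$ to be $D(Z,b)$ modulo $2\Lambda_0$. By (7), there are at most $N\gamma=\kappa$ classes.

Attach two pieces of data to each group outside $Z$. The first is the parity of its number of members in each class. The second is the contribution to $v(\sigma)$ of the pairs between the group and $Z$, modulo $2\Lambda_0$. This second datum lies in $\Gamma$, because $\sum_{b\in G}\varphi_b\in E$ and pairs outside $M$ contribute elements of $E$.

By linear algebra over $\mathbb F_2$, any $\kappa+1$ groups contain a nonempty subfamily whose parities sum to zero. By comparing prefix sums, any $\gamma$ disjoint such subfamilies contain a nonempty selection whose sum in $\Gamma$ is also zero. Set such selections aside until fewer than $\gamma(\kappa+1)$ groups remain.

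Let $K$ be the union of the remaining groups, and let $B=V'\setminus(Z\cup K)$. Every class has an even number of members in $B$. The pairs between $B$ and $Z$ contribute an element of $2\Lambda_0$ to $v(\sigma)$.

Call a ranking of $V'$ *normal* if:

- $Z\cup K$ forms an interval, ordered as in $\sigma$; and
- for each class, half of its members in $B$ lie on each side of that interval.

**Claim 2.** *Every normal ranking has value congruent to $\tau$ modulo $2\Lambda_0$.*

Compare such a ranking with $\sigma$. Pairs within $Z$, and pairs between $Z$ and $K$, are unchanged. Reversing a pair outside $Z$ changes the value by an element of $2\Lambda_0$. The pairs between $B$ and $Z$ contribute an element of $2\Lambda_0$ in both rankings. Since $v(\sigma)\equiv\tau$ modulo $2\Lambda\subseteq2\Lambda_0$, the claim follows.

**(iv) Balance a normal ranking.** From each class, take $2\rho$ members of $B$ as *reserves*, or take all of them if there are fewer. Let $Z^*$ consist of $Z$, $K$ and the reserves. Its size is small.

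Choose mutually disjoint ordered pairs in $V'\setminus Z^*$, called *switches*, as follows:

- first, $\Delta$ pairs of each type in $U_0$;
- second, for each $i>r$, $2s$ pairs from $P_{u_i}$, with $s$ oriented to have type $u_i$ and $s$ oriented to have type $-u_i$.

Here $s$ is a small number fixed below. An unavailable alternative excludes at most one pair from a disjoint family. So greedy selection succeeds, for the first kind by the choice of $\theta$, and for the second kind by the choice of $C$. The types of all the switches sum to zero.

Treat $Z^*$, each switch, and each remaining alternative as a single item. Define an antisymmetric function on these items with at most $n+\kappa$ coordinates:

- On items $S,T$, its first $n$ coordinates are $D(S,T)/(2|Z^*|+4)$.
- It has one further coordinate for each class. On $(Z^*,T)$, this is half the number of members of the class in $T$. It is zero on pairs of items not involving $Z^*$.

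All entries lie in $[-1,1]$, so we can rank the items by Lemma 1.

In each class, the numbers of members on the two sides of $Z^*$ then differ by an even number of size at most $2\beta^*\le2\rho$. A class with any member outside $Z^*$ has $2\rho$ reserves. We can therefore place the reserves immediately before and after $Z\cup K$ so as to split every class exactly in half.

Expanding the items gives a normal ranking $\sigma'$ in which the two members of each switch are adjacent, and
$$\|v(\sigma')\|\le F:=(2|Z^*|+4)\beta^*+|Z^*|^2.$$
The bound $F$ is small and does not depend on $s$. We set $s=n!\,(F+\|\tau\|+3^n\Delta)$.

**(v) Repair.** By Claim 2, $(v(\sigma')-\tau)/2=\sum_{u\in U_0}z_uu$ for some integers $z_u$. Flipping a switch of type $u$ changes the value by exactly $-2u$. For each $u$, flip $z_u\bmod\Delta$ switches of the first kind and of type $u$. By (6), the value becomes $\tau+2x$ with $x\in\Lambda'$.

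We have $\|x\|\le F+\|\tau\|+3^n\Delta$. Hence $x=\sum_{i>r}z_i'u_i$ with integers $|z_i'|\le n!\,\|x\|\le s$. For each $i$, flip $|z_i'|$ switches of the second kind and of type $\operatorname{sign}(z'_i)u_i$. The value is now exactly $\tau$.

By (4), all the small quantities above are at most $k$, so every stage takes polynomial time. This proves (a).

For (b), recall that the switches of the second kind lie in $W$. The set $Z^*$ and the switches of the first kind contain a small number of alternatives. So $X$ contains $4n+2$ alternatives that are singleton items in stage (iv). After applying Lemma 1, move $2n+1$ of them to each end.

Each class imbalance is now at most $2\beta^*+2(4n+2)=2\rho$, so the reserves still produce a normal ranking. Flipping switches of the first kind, as in stage (v), makes its value congruent to $\tau$ modulo $2\Lambda'\subseteq2\Lambda$. The alternatives at the two ends stay in place. ∎
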